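# Beating Interpolation on a Random Cubic Network Is as Hard as Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-layer network $y(x)=\sum_{i=1}^r\langle w_i,x\rangle^3$ with Gaussian weights in $\mathbb R^d$ and noiseless labels. A learner that ignores the network structure can interpolate $y$ from $D\approx d^3/6$ evaluations, and with $n$ evaluations it leaves a fraction $1-n/D$ of the cubic Hermite component unexplained. We show that any polynomial-time learner that improves on this fraction by a constant can be turned into an algorithm that approximates every component of a random tensor of nearly the same rank. The learner may choose its queries adaptively and may return an arbitrary predictor.

Hence, if random tensor decomposition is hard beyond rank $d^{3/2}$, interpolation has the optimal learning curve among efficient algorithms for $d^{3/2}\ll r\ll d^2$, although the network has only $rd\ll D$ parameters. We also give a search-to-decision reduction: telling a random low-rank tensor from a slight perturbation of it, with any inverse-polynomial advantage, is as hard as decomposing it. Both results come from one principle. If a random tensor is hard to decompose, then it satisfies a Gaussian integration-by-parts formula for all efficiently computable test functions.

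## 1 Introduction and Main Results

Consider a network with $r$ hidden units, cubic activation, and independent weights $w_i\sim\mathsf N(0,I_d/d)$:
$$
y(x)=\sum_{i=1}^r\langle w_i,x\rangle^3=\langle T,x^{\otimes3}\rangle,\qquad T=\sum_{i=1}^r w_i^{\otimes 3}. \tag{1}
$$
A learner sees $n$ values of $y$ and returns a predictor $\hat y$. Its generalization error is $\mathbb E|y(x)-\hat y(x)|^2$, with $x\sim\mathsf N(0,I_d)$. The network has $rd$ parameters, whereas a general cubic form has $D=\binom{d+2}{3}$. Can an efficient learner profit from the difference?

Mondelli and Montanari [MM19] proposed that the obstacle is tensor decomposition, the problem of finding the $w_i$ from $T$. Assuming that this problem is hard for $r\gg d^{3/2}$, they proved that learning is hard for $d^{3/2}\ll r\ll d^2$. Their learner must return a network with $r$ unit-norm neurons, and their proof reads an estimate of a true weight off these neurons. This leaves open whether a learner can avoid the weights by returning something else.

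We show that it cannot. Two features of the results deserve emphasis.

- The learner is unrestricted. It may be improper, it may choose its inputs adaptively, and its labels carry no noise.
- The results are reductions. We extract the weights from the learner's behavior on inputs that we construct, since its output need not contain them.

**Definition 1 ($\alpha$-Hardness of Tensor Decomposition).** Let $\alpha\in[3/2,2)$ and $r=\lceil d^\alpha\rceil$. An algorithm *decomposes* $T$ if it outputs a list of unit vectors that contains, for every $i\in[r]$, a vector $u$ with $\langle u,w_i\rangle\ge0.9\|w_i\|$. Tensor decomposition is *$\alpha$-hard* if every polynomial-time algorithm decomposes $T$ with probability less than $1/2$ for all large $d$.

**Conjecture 1.** Tensor decomposition is $\alpha$-hard for every $\alpha\in(3/2,2)$.

Throughout, algorithms are randomized and may use polynomial advice. Section 2.2 gives the details.

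**Theorem 1 (Optimality of Interpolation).** *Assume that tensor decomposition is $\alpha$-hard, and let $d^{\alpha+\delta}\le r\le\mathrm{poly}(d)$ for some $\delta>0$. Every polynomial-time learner that makes at most $n$ adaptive linear queries to $T$, such as evaluations of $y$, satisfies*
$$
\mathbb E|y(x)-\hat y(x)|^2\ \ge\ 6r\Big(1-\frac nD-o(1)\Big). \tag{2}
$$
*The expectation is over the weights, the learner's randomness, and $x$.*

**Theorem 2 (Search to Decision).** *Under the same assumptions, let $f$ be a polynomial-time algorithm with output in $[0,1]$, and let $A>0$. For all large $d$ and every fixed symmetric tensor $\Delta$,*
$$
|\mathbb Ef(T+\Delta)-\mathbb Ef(T)|\ \le\ \sqrt{d^3/r}\;\|\Delta\|_F+d^{-A}.
$$

**Remark 1.** The bound (2) is attained for $d^2\le n\le D$. The entries of $T$ with a repeated index are determined by $d^2$ evaluations. Each further evaluation $y(e_a+e_b+e_c)$ determines one more entry. Setting the remaining entries to zero gives error $36r(D-n)/d^3$. The quantity $6r$ is asymptotically the variance of the cubic Hermite component of $y$. With unlimited computation and precision, $rd+1$ generic evaluations determine $T$, by a dimension count.

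**Remark 2.** Both theorems can be read unconditionally. Suppose that either conclusion fails at $r=\lceil d^\beta\rceil$, with $\beta\in(3/2,2]$. Then, for every $\alpha\in[3/2,\beta)$, there is a polynomial-time algorithm that decomposes tensors of rank $\lceil d^\alpha\rceil$ for infinitely many $d$.

**Remark 3.** Conjecture 1 is a variant of the conjecture in [MM19], and neither formally implies the other. We use plain Gaussian weights, where they center and normalize them, and we allow advice and lists of polynomial length. On the other hand, we only assume that it is hard to find *all* components, while they assume that it is hard to correlate with even one.

Section 2 fixes the model. Section 3 states the reduction and the integration-by-parts formula that follows from it. Section 4 explains how this formula yields Theorems 1 and 2, and gives two further consequences. The proofs are in the appendices.

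### 1.1 Related Work

Random third-order tensors can be decomposed in polynomial time up to rank $d^{3/2}/\mathrm{polylog}(d)$ [MSS16], and in subexponential time beyond it [JMX26]. Wein [Wei23] proved a matching lower bound for low-degree polynomials, in a variant of the problem. Kothari, Moitra and Wein [KMW24] turn a particular algebraic rank test into a decomposition algorithm at rank $O(d)$. Theorem 2 applies to every efficient test.

Earlier lower bounds for two-layer networks concern restricted algorithms, such as kernel methods [GMMM21] and correlational statistical queries [DKKZ20], or specially constructed input distributions [DV20]. Barak and Moitra [BM16] relate noisy tensor completion to random 3-XOR. We know of no earlier reduction from random tensor decomposition to improper learning or to a decision problem. For Boolean local functions, Applebaum [App13] derives unpredictability from one-wayness by different methods.

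Mikulincer [Mik22] used Stein's method to prove a central limit theorem for $T$. De and Kunisky [DK26] show that the off-diagonal entries of $T$ become Gaussian at $r\asymp d^3$, and that an efficient test distinguishes them from Gaussian below this rank. In our regime, therefore, one cannot simply replace $T$ by a Gaussian tensor.

Several ingredients of the proof are borrowed.

- Averaging an algorithm over random self-reductions, so that it becomes a low-degree polynomial, follows work on planted clique by Nagda and Raghavendra [NR25], which builds on [HS24].
- Lemma 3 is the graph matrix bound of [AMP16]. Factoring such matrices along a separator comes from [BHK+19].
- Lemma 6 combines the passage from order four to order six in [HSS19] with the rounding of [MSS16, SS17].
- Following a test across noise levels is familiar from lattice cryptography [PRS17].

## 2 Preliminaries

### 2.1 Notation and System Model

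We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$. The notation $X\prec a$ means that $\|X\|_k\le C_{k,\epsilon}d^\epsilon a$ for all $k$ and all $\epsilon>0$. Constants $c,C$ do not depend on $d$, and $d$ is always large. We identify $p\times p$ matrices with vectors in $\mathbb R^{p^2}$, and fourth-order tensors with $p^2\times p^2$ matrices.

Let $V$ be the $D$-dimensional space of symmetric third-order tensors on $\mathbb R^d$, and let $\xi$ be a standard Gaussian element of $V$. The traceless tensors form the subspace
$$
H=\Big\{q\in V:\ \sum_bq_{abb}=0\text{ for all }a\Big\}.
$$
It has dimension $D_0=D-d$ and is irreducible under the orthogonal group. Its orthogonal complement consists of the tensors $\mathrm{Sym}(v\otimes I)$. We write $t_H$ for the projection of $t$ on $H$.

In the proofs we rescale the weights to standard Gaussian vectors $z_i=\sqrt d\,w_i$, the rows of a matrix $Z$. We work with
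$$
Y=r^{-1/2}\sum_{i\le r}z_i^{\otimes3}=\sqrt{d^3/r}\;T,
$$
which we call the *normalized tensor of rank $r$*. The covariance of $Y_H$ is $6I$.

For a function $f$ of $Z$ with values in a Euclidean space, $f_\ell$ denotes its Hermite component of degree $\ell$. We use the following standard facts.

- **(F1)** A polynomial $f$ of degree $\ell$ satisfies $\|f\|_k\le C_{k,\ell}\|f\|_2$ [Jan97].
- **(F2)** $\sum_{i,a}\|(\partial f/\partial z_{ia})_\ell\|_2^2=(\ell+1)\|f_{\ell+1}\|_2^2$.
- **(F3)** If $\phi$ is $\lambda$-Lipschitz and $X,X'$ are symmetric matrices, then $\|\phi(X)-\phi(X')\|\le\lambda\|X-X'\|$.
- **(F4)** For $k\times k$ matrices $X_j$ and independent standard Gaussians $\eta_j$, we have $\mathbb E\|\sum_j\eta_jX_j\|_{\rm op}\le C\sigma\sqrt{\log 2k}$. Here $\sigma^2$ is the larger of $\|\sum X_jX_j^{\mathsf T}\|_{\rm op}$ and $\|\sum X_j^{\mathsf T}X_j\|_{\rm op}$ [Tro15].
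- **(F5)** A real cubic polynomial in Gaussian variables with variance $\sigma^2$ falls in a given interval of length $\eta$ with probability at most $C(\eta/\sigma)^{1/3}$ [CW01].

### 2.2 Algorithms and Efficient Functions

An algorithm accesses a tensor $t$ through *linear queries*. It submits a rational tensor $a$ and receives $\langle a,t\rangle$, rounded down to a multiple of $2^{-\mathrm{poly}(d)}$ for a polynomial of its choice. The label $y(x)$ is the query $a=x^{\otimes3}$. An algorithm that is *given* $T$ may make any polynomial number of queries. A learner outputs a description of $\hat y$ in any fixed format that can be evaluated in polynomial time.

A sequence of functions $g$ of a tensor, with values in $\mathbb R^{\mathrm{poly}(d)}$, is *efficient* if two conditions hold. First, $\|g(t)\|\le(d+\|t\|)^C$. Second, for every $A$, a polynomial-time algorithm computes $g(t)$ with mean-square error $d^{-A}$ whenever $\|t\|\le d^A$, from any $2^{-\mathrm{poly}(d)}$-approximation of $t$. By Monte Carlo estimation, efficiency is preserved by averaging over a distribution that can be sampled in polynomial time.

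A real $C^1$ function $g$ on $V$ is *admissible* if $g$ and $\nabla g$ are efficient. For example, let $f(t)$ be the expected output of a polynomial-time algorithm whose output is at most $(d+\|t\|)^C$ in absolute value. Put
$$
f^s(t)=\mathbb Ef(t+s\xi),\qquad\text{so that}\qquad s\nabla f^s(t)=\mathbb E[f(t+s\xi)\,\xi]. \tag{3}
$$
Then $sf^s$ is admissible for $2^{-\mathrm{poly}(d)}\le s\le1$.

Because advice is allowed, a bound that holds for every admissible sequence holds uniformly over any family with common growth and time bounds. Indeed, one can pick the worst member for each $d$. Our reductions tolerate sufficiently small inverse-polynomial errors in the values of efficient functions, so we describe them in exact arithmetic.

## 3 Stein's Identity and Tensor Decomposition

For a normalized tensor $Y$, define the *Stein defect* of $g$ by
$$
\mathcal S(g)=\mathbb E\nabla g(Y)-\tfrac16\,\mathbb E[g(Y)Y_H]\ \in V.
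$$
If $Y$ were Gaussian with the same covariance, integration by parts would give $\mathcal S(g)_H=0$. For $r\ll d^2$, however, $Y$ lies on a variety of dimension at most $rd\ll D$. A function can vanish on this variety and have an arbitrarily large gradient. The next result says that computing a function with a noticeable defect is as hard as decomposing.

Fix $\alpha\in[3/2,2)$ and $\delta>0$, and put $\gamma=\min(\delta,2-\alpha)/1000$.

**Theorem 3 (From a Stein Defect to the Weights).** *Let $Y$ be the normalized tensor of rank $m$, where $d^{\alpha+\delta/2}\le m\le\mathrm{poly}(d)$. Suppose that an admissible $g$ satisfies, for some $A$ and infinitely many $d$,*
$$
\|\mathcal S(g)\|>2d^{-\gamma}\big(\|g(Y)\|_2+\|\nabla g(Y)\|_2\big)+d^{-A}. \tag{4}
$$
*Then tensor decomposition is not $\alpha$-hard.*

The proof is in Appendix B. Its starting point is that the tangent space to the variety at $Y$ is spanned by the tensors $\mathrm{Sym}(z_i^{\otimes2}\otimes v)$. A Stein defect means that $\nabla g$ carries information about this space. It therefore carries information about the *fourth*-order tensor $\sum_iz_i^{\otimes4}$, which can be decomposed up to rank nearly $d^2$.

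This information is faint: it gives a squared correlation of only about $m/d^2$. To amplify it, we average over random self-reductions. The estimate then becomes a matrix whose entries are, up to a negligible error, bounded-degree polynomials in the weights. Lemma 4 shows that, by symmetry, every such matrix is the sum of a part whose rank is of the order of the number of neurons and a part with small operator norm. Discarding the small singular values removes the second part and keeps the signal.

The gradient term in (4) can be eliminated by revealing the neurons in blocks, as we do in Appendix C.

**Theorem 4 (Stein's Identity for Efficient Functions).** *Assume that tensor decomposition is $\alpha$-hard, and let $Y$ be the normalized tensor of rank $r$, where $d^{\alpha+\delta}\le r\le\mathrm{poly}(d)$. For every admissible $g$, every $A$, and all large $d$,*
$$
\|\mathcal S(g)\|\le d^{-\gamma/2}\|g(Y)\|_2+d^{-A}.
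$$

## 4 Generalization Error and Tensor Decomposition

Theorem 4 bounds the average gradient of a smoothed algorithm, however small the smoothing noise is. Summing this bound over noise levels gives Theorem 2 (Appendix D).

For Theorem 1, consider the part of the learner's estimate that is orthogonal to its queries. As a vector field on $V$, it has zero divergence. By Stein's identity it is then essentially uncorrelated with the truth (Appendix E).

At high accuracy, Theorem 2 gives sharper conclusions.

**Corollary 1 (Query Complexity and Model Size).** *Under the assumptions of Theorem 1, every polynomial-time algorithm satisfies the following.*

1. *If it makes at most $D-1$ queries and outputs $\hat T$, then $\mathbb P(\|\hat T-T\|\le d^{-3})\to0$.*
2. *If it is given $T$ and outputs a predictor described by at most $D$ bits, then $\mathbb P(\mathbb E_x|y(x)-\hat y(x)|^2\le d^{-2})\to0$.*

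By the first statement, an efficient exact learner cannot save even one query over linear algebra. The second holds with unlimited data, like the result of [MM19], but for every architecture. For comparison, the rounded teacher reaches this accuracy with $O(rd\log d)$ bits.

Our proofs use the cubic activation and the Gaussian law of the weights. We leave other activations and spherical weights open.

## A Auxiliary Lemmas

### A.1 Two Self-Reductions

Given $\sum_iz_i^{\otimes3}$, we can add neurons of our own, and we can project all neurons onto a subspace. The first two lemmas describe the effect of averaging over these operations.

**Lemma 1.** *Let $f$ be a symmetric function of $m$ i.i.d. rows. Put $\bar f=\mathbb E[f\mid z_1,\dots,z_k]$ and $\psi(z)=\mathbb E[f\mid z_1=z]-\mathbb Ef$. Then*
$$
\|\psi\|_2^2\le\frac{\|f\|_2^2}m,\qquad\|\bar f-\mathbb Ef\|_2^2\le\frac km\|f\|_2^2,\qquad\Big\|\bar f-\mathbb Ef-\sum_{i\le k}\psi(z_i)\Big\|_2^2\le\frac{k^2}{m^2}\|f\|_2^2.
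$$

*Proof.* In the orthogonal Hoeffding decomposition $f=\sum_{S\subseteq[m]}f_S$, the norm of $f_S$ depends only on $|S|$. Conditioning keeps the sets $S\subseteq[k]$. These form a fraction $\binom kj/\binom mj\le(k/m)^j$ of the sets of size $j$. ∎

**Lemma 2.** *Let $f$ be a function on $\mathbb R^{r\times d}$ and $\Pi$ a uniformly random $p\times d$ matrix with orthonormal columns. Let $U_\Pi$ be a linear isometry depending on $\Pi$. For $Z\in\mathbb R^{r\times p}$ put $\bar f(Z)=\mathbb E_\Pi U_\Pi f(Z\Pi)$. Then, with $\theta=8\sqrt{d/p}$,*
$$
\|\bar f_\ell\|_2^2\le(\theta^\ell+e^{-d})\|f_\ell\|_2^2 .
$$

*Proof.* The degree-$\ell$ Hermite coefficient tensor of $U_\Pi f(Z\Pi)$ is obtained from that of $f$ by applying $U_\Pi\otimes(I_r\otimes\Pi)^{\otimes\ell}$. Expanding the square with an independent copy $\Pi'$ gives
$$
\|\bar f_\ell\|_2^2\le\mathbb E\|\Pi^{\mathsf T}\Pi'\|_{\rm op}^\ell\,\|f_\ell\|_2^2 .
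$$
For fixed unit vectors $v,v'$ we have $\mathbb P(\langle\Pi v,\Pi'v'\rangle>t)\le e^{-pt^2/2}$. Take $t=\theta/2$ and a union bound over two $1/4$-nets of size $9^d$. This gives $\mathbb P(\|\Pi^{\mathsf T}\Pi'\|_{\rm op}>\theta)\le81^de^{-8d}\le e^{-d}$. The norm never exceeds $1$. ∎

### A.2 Matrices of Bounded Degree

In this subsection $Z$ is a standard Gaussian $r\times p$ matrix, with $d\le p\le r\le\mathrm{poly}(d)$.

A *shape* $\Gamma$ is a bipartite graph of bounded size on *neuron* vertices and *coordinate* vertices. Each edge $e$ has a bounded label $l(e)\ge1$. The shape also has two tuples of vertices, $U$ and $U'$, in which repetitions and overlaps are allowed. Every vertex outside $U\cup U'$ must lie on an edge. With $h_l$ the normalized Hermite polynomials and $E_{\cdot,\cdot}$ the matrix units, define
$$
X_\Gamma=\sum_\varphi\ \prod_{e=(i,a)}h_{l(e)}\big(Z_{\varphi(i)\varphi(a)}\big)\ E_{\varphi(U),\varphi(U')}.
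$$
The sum runs over injective assignments $\varphi$ of indices in $[r]$ to neuron vertices and indices in $[p]$ to coordinate vertices.

Neuron vertices have weight $r$ and coordinate vertices have weight $p$. The weight $\mathrm{wt}(S)$ of a vertex set is the product of the weights of its elements. Orthonormality of Hermite monomials shows that $\|X_\Gamma\|_2^2\asymp\mathrm{wt}(\Gamma)$, and that non-isomorphic shapes are orthogonal.

A *separator* is a vertex set that meets every path from $U$ to $U'$, including paths of length zero. Let $\mu(\Gamma)$ be the least weight of a separator.

**Lemma 3** ([AMP16])**.** $\|X_\Gamma\|_{\rm op}^2\prec\mathrm{wt}(\Gamma)/\mu(\Gamma)$.

*Proof.* Expand $\mathbb E\,\mathrm{Tr}(X_\Gamma X_\Gamma^{\mathsf T})^k$ over assignments $\varphi_1,\dots,\varphi_{2k}$ in which cyclically consecutive assignments agree alternately on $U'$ and on $U$. Each term is $O_k(1)$. A term vanishes unless every entry of $Z$ that it uses is used by at least two assignments. In the remaining terms, every index is also used at least twice.

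For $1<j<2k$, let $S_j$ be the set of vertices whose index under $\varphi_j$ is used both earlier and later. We claim that $S_j$ is a separator. Take a path from the side shared with $\varphi_{j-1}$ to the side shared with $\varphi_{j+1}$, and consider its last vertex whose index is used earlier. If this vertex ends the path, its index is used later. Otherwise the next edge is not used earlier, so it is used later. In both cases the vertex lies in $S_j$.

There are $O_k(1)$ patterns of coincidence among the indices. For a fixed pattern, charge the square root of the weight of each index to its first use and to its last use. Assignment $j$ is charged at most $(\mathrm{wt}(\Gamma)/\mu)^{1/2}$ if $1<j<2k$, and at most $\mathrm{wt}(\Gamma)^{1/2}$ otherwise. Thus $\mathbb E\|X_\Gamma\|_{\rm op}^{2k}\le C_k\,\mu\,(\mathrm{wt}(\Gamma)/\mu)^k$. Since $k$ is arbitrary, the lemma follows. ∎

**Lemma 4 (Low Rank Plus Small Norm).** *Let $X(Z)$ be a $p^2\times p^2$ matrix whose entries are polynomials of bounded degree. Assume that $X$ is invariant under permutations of the rows of $Z$ and equivariant under permutations of its columns. Then $X=X'+X''$, where*
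$$
\mathrm{rank}\,X'\le Cr,\qquad\|X''\|_{\rm op}\prec\|X\|_2/p .
$$

*Proof.* By symmetry, the Hermite expansion of $X$ is a linear combination of boundedly many shapes in which $U$ and $U'$ are pairs of coordinate vertices. We induct on the largest number of vertices in these shapes. By orthogonality it suffices to treat $X=X_\Gamma$. If $\mu(\Gamma)\ge p^2$, take $X'=0$ and apply Lemma 3.

Otherwise, a minimum-weight separator $S$ has at most one vertex, so $\mathrm{wt}(S)\le r$. Let $\mathcal L$ consist of $S$ and the vertices reachable from $U\setminus S$ without meeting $S$. Let $\mathcal R$ consist of $S$ and the vertices outside $\mathcal L$. Each edge lies in exactly one of these two sets. They therefore define a shape $\Gamma_1$ from $U$ to $S$ and a shape $\Gamma_2$ from $S$ to $U'$. The product $X_{\Gamma_1}X_{\Gamma_2}$ has rank at most $r$.

Every separator of $\Gamma_1$ also separates $\Gamma$, so $\mu(\Gamma_1)=\mathrm{wt}(S)$. Lemma 3 and (F1) give
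$$
\|X_{\Gamma_1}X_{\Gamma_2}\|^2\le\|X_{\Gamma_1}\|_{\rm op}^2\|X_{\Gamma_2}\|^2\prec\frac{\mathrm{wt}(\mathcal L)}{\mathrm{wt}(S)}\,\mathrm{wt}(\mathcal R)=\mathrm{wt}(\Gamma).
$$

The difference $X_{\Gamma_1}X_{\Gamma_2}-X_\Gamma$ collects the assignments in which a vertex of $\mathcal L\setminus S$ and a vertex of $\mathcal R\setminus S$ receive the same index. Expand the products of Hermite polynomials, and sum out isolated vertices outside $U\cup U'$. This writes the difference as a combination of shapes with fewer vertices and no larger degree. Its $L^2$ norm is $\prec\|X_\Gamma\|_2$, so the induction hypothesis applies to it. ∎

### A.3 Rounding a Fourth-Order Tensor

Put $u_i=z_i/\|z_i\|$ and $b_i=u_iu_i^{\mathsf T}-I/p$. Let $B$ be the $p^2\times r$ matrix with columns $b_i$.

**Lemma 5.** *Let $p\le r\le p^2$. There is a random $\zeta\prec\sqrt r/p$ such that $\|B^{\mathsf T}B-I\|_{\rm op}\le\zeta$ and, for all $v_1,\dots,v_r\in\mathbb R^p$,*
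$$
\Big\|\mathrm{Sym}\sum_ib_i\otimes v_i\Big\|^2\le\Big(\frac13+\zeta\Big)\sum_i\|v_i\|^2+\frac23\sum_i\langle u_i,v_i\rangle^2. \tag{5}
$$

*Proof.* We first prove both bounds for $\tilde b_i=(z_iz_i^{\mathsf T}-I)/p$ in place of $b_i$. We have $|\|\tilde b_i\|^2-1|\prec p^{-1/2}$. The off-diagonal part of the Gram matrix is $p^{-2}$ times a bounded combination of two shapes, with $(\mathrm{wt},\mu)$ equal to $(r^2p^2,r)$ and $(r^2p,p)$. Lemma 3 gives the first bound.

The left side of (5) equals
$$
\frac13\sum_{i,j}\langle\tilde b_i,\tilde b_j\rangle\langle v_i,v_j\rangle+\frac23\sum_{i,j}\langle\tilde b_iv_j,\tilde b_jv_i\rangle .
$$
The Gram bound controls the first sum. For the terms $i=j$ of the second sum, use $\|\tilde b_i-u_iu_i^{\mathsf T}\|_{\rm op}\prec p^{-1/2}$.

The terms $i\ne j$ form the quadratic form of the matrix with entry $\sum_a(\tilde b_i)_{ab}(\tilde b_j)_{ac}$ in row $(j,b)$ and column $(i,c)$. This matrix is $p^{-2}$ times a bounded combination of shapes, of three kinds.

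- If $a,b,c$ are distinct, the weight is $r^2p^3$. A separator meets the paths $(b,i)$, $(j,c)$ and $(j,a,i)$, so $\mu\ge\min(rp,p^3)=rp$.
- If $a,b,c$ take two values, the weight is $r^2p^2$. There are two disjoint paths, so $\mu\ge p^2$.
- If $a=b=c$, the weight is $r^2p$ and $\mu=p$.

By Lemma 3, the matrix has operator norm $\prec\sqrt r/p$.

Finally, $b_i=c_i(\tilde b_i-t_iI/\sqrt p)$, where $c_i=p/\|z_i\|^2$ and $t_i=\mathrm{Tr}\,\tilde b_i/\sqrt p$. Since $|c_i-1|\prec p^{-1/2}$ and $|t_i|\prec1/p$, the matrix with columns $b_i-\tilde b_i$ has operator norm $\prec\sqrt r/p$. Both bounds therefore pass to the $b_i$. ∎

When $\zeta<1$, the polar decomposition of $B$ gives orthonormal vectors $\bar b_i$ such that, for all $c\in\mathbb R^r$,
$$
\Big\|\sum_ic_i(b_ib_i^{\mathsf T}-\bar b_i\bar b_i^{\mathsf T})\Big\|\le3\zeta\|c\|. \tag{6}
$$

**Lemma 6.** *Suppose that the bounds of Lemma 5 hold with $\zeta=o(1)$. Let $\mathcal I\subseteq[r]$ have size $k\ge1$, and put $Q_*=\sum_{i\in\mathcal I}b_ib_i^{\mathsf T}$. There is a polynomial-time algorithm which, given $\tilde Q$ with $\|\tilde Q-Q_*\|^2=o(k)$, outputs a list of unit vectors. With probability $1-o(1)$, the list contains a vector $u$ with $\langle u,u_i\rangle^2\ge0.99$ for some $i$.*

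*Proof.* Fix a small constant $\epsilon$. We try all values of $k$. Let $R$ be an operator on symmetric third-order tensors over $\mathbb R^p$, with entries $R_{abc,a'b'c'}$, and let $\mathrm{Tr}_3R$ be its partial trace over $c=c'$. Group the indices of $R$ as $(ab),(a'b'),(cc')$, and project each pair onto traceless symmetric matrices. This gives a third-order tensor $R^\circ$ over $\mathbb R^{p^2}$.

By semidefinite programming, find $R$ such that

- $R\succeq0$ and $\mathrm{Tr}R=k$;
- $\|\mathrm{Tr}_3R-\tilde Q\|\le\epsilon\sqrt k$;
- each of the three flattenings of $R^\circ$ has operator norm at most $1+\epsilon$.

The choice $R=\sum_{i\in\mathcal I}u_i^{\otimes3}(u_i^{\otimes3})^{\mathsf T}$ is feasible. Its partial trace is within $O(\sqrt{k/p}+k/p)=o(\sqrt k)$ of $Q_*$, provided $k=o(p^2)$, which holds in our application and which we assume. Moreover $R^\circ=\sum_{i\in\mathcal I}b_i^{\otimes3}$, whose flattenings have norm at most $\|B\|_{\rm op}^3$.

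Let $\omega$ be a symmetric third-order tensor of unit norm. Put $v_i=\omega(b_i,\cdot)$ for $i\in\mathcal I$, and $\tau=\sum_{i\in\mathcal I}\|v_i\|^2\le2$. Then $\tau=\langle\omega,\mathrm{Sym}\sum_{i\in\mathcal I} b_i\otimes v_i\rangle$. By (5) and the inequality $\tau^2\ge2\tau-1$,
$$
\sum_{i\in\mathcal I}\langle\omega,b_i\otimes u_i\rangle^2\ge\frac{5\tau-3}2-3\zeta .
$$
Sum this over the eigenvectors of a feasible $R$, weighted by the eigenvalues. The weighted sum of the values $\tau$ is $\langle\mathrm{Tr}_3R,Q_*\rangle$, which is within $3\epsilon k$ of $k$. Hence
$$
\sum_{i\in\mathcal I}\langle R^\circ,b_i^{\otimes3}\rangle=\sum_{i\in\mathcal I}\langle b_i\otimes u_i,R\,(b_i\otimes u_i)\rangle-\frac1p\langle\mathrm{Tr}_3R,Q_*\rangle\ge(1-9\epsilon)k.
$$
So, for some $i$, the unit vector $b=b_i/\|b_i\|$ satisfies $\langle R^\circ,b^{\otimes3}\rangle\ge1-9\epsilon$. The slice $R^\circ(\cdot,\cdot,b)$ has Frobenius norm at most $1+\epsilon$. It is therefore within $O(\sqrt\epsilon)$ of $bb^{\mathsf T}$.

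Draw a standard Gaussian $\chi\in\mathbb R^{p^2}$, and write
$$
R^\circ(\cdot,\cdot,\chi)=\langle\chi,b\rangle R^\circ(\cdot,\cdot,b)+R^\circ(\cdot,\cdot,\chi^\perp).
$$
The two terms are independent. By Jensen's inequality and (F4), the second has operator norm at most $C\sqrt{\log p}$ with probability at least $1/2$. With probability at least $p^{-C/\epsilon}$, we also have $\langle\chi,b\rangle\ge\sqrt{(\log p)/\epsilon}$.

On these two events, the top singular vector of $R^\circ(\cdot,\cdot,\chi)$ is within $O(\sqrt\epsilon)$ of $\pm b$. Viewed as a $p\times p$ matrix, it has a top singular vector within $O(\sqrt\epsilon)$ of $\pm u_i$. We output these vectors for polynomially many draws of $\chi$. ∎

## B From a Stein Defect to the Weights: Proof of Theorem 3

Fix a large $d$ for which (4) holds, and set
$$
p=\lceil d^{1+\gamma}\rceil,\quad N=\lceil d^{1+2\gamma}\rceil,\quad r_2=\lceil N^\alpha\rceil,\quad r_1=\lceil d^{60\gamma}r_2\rceil,\quad\kappa=d^{-5\gamma}.
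$$
Then $r_1\le d^{\alpha+65\gamma}$, and the choice of $\gamma$ gives
$$
\frac{r_2}{r_1}\le\kappa^{12},\qquad\max\Big(\frac{r_1}m,\frac{r_1}{p^2},\frac1p\Big)\le d^{-400\gamma}. \tag{7}
$$
We construct a decomposition algorithm for dimension $N$ and rank $r_2$ in four steps. The first turns $g$ into a matrix that is correlated with $z_1^{\otimes4}$. The second reduces the rank of this matrix. The third finds one component, and the fourth finds all of them.

**First step.** We begin with the directions orthogonal to $H$. For a unit vector $v$, Gaussian integration by parts gives
$$
\mathbb E\Big[g(Y)\,\frac1{\sqrt m}\sum_i\langle v,z_i\rangle\Big]=3\,\mathbb E\Big\langle\nabla g(Y),\ v\otimes\frac1m\sum_iz_iz_i^{\mathsf T}\Big\rangle .
$$
We have $\|\frac1m\sum_iz_iz_i^{\mathsf T}-I\|_2^2=d(d+1)/m$ and $\|\mathrm{Sym}(v\otimes I)\|^2=(d+2)/3$. Hence the component of $\mathcal S(g)$ orthogonal to $H$ has norm at most
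$$
d^{-1/2}\|g(Y)\|_2+\sqrt{3d/m}\,\|\nabla g(Y)\|_2 .
$$

By (4), $\|g(Y)\|_2+\|\nabla g(Y)\|_2\ge d^{-A}$. We may therefore rescale $g$ so that this sum equals $1$, and $g$ remains admissible. By (4) and the last bound, there is a unit $q\in H$ with
$$
\tfrac16\,\mathbb E[g(Y)\langle q,Y\rangle]-\mathbb E\langle q,\nabla g(Y)\rangle\ge d^{-\gamma}. \tag{8}
$$

Let $O$ be a Haar orthogonal matrix, acting on tensors. Define the equivariant map $G:V\to H$ and its Jacobian $J$ by
$$
G(t)=\mathbb E_O[g(O^{-1}t)\,Oq],\qquad J(t)=\mathbb E_O[Oq\otimes O\nabla g(O^{-1}t)].
$$
Since $H$ is irreducible, $\mathbb E[Oq\otimes Oq]$ is $1/D_0$ times the identity on $H$. Bessel's inequality in the variable $O$ gives
$$
\|G(Y)\|_2^2\le1/D_0,\qquad\|J(Y)\|_2^2\le1/D_0 .
$$

Define the $d^2\times d^2$ matrices
$$
(M_0)_{bc,ef}=\sum_aJ(Y)_{abc,aef},\qquad M=M_0-\mathbb EM_0 .
$$
Their ranges consist of traceless symmetric matrices. We claim that
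$$
\mathbb E\langle z_1^{\otimes2},Mz_1^{\otimes2}\rangle\ge2d^{-\gamma},\qquad\|M\|_2^2\le\frac C{d^2},\qquad\|(Mz_1^{\otimes2})_\ell\|_2^2\le\frac{C(\ell+1)}{d^2}. \tag{9}
$$
The second bound follows from $\|M_0\|^2\le d\|J\|^2$. The other two rest on the chain rule identity
$$
\sum_a\frac{\partial G(Y)_{abc}}{\partial z_{1a}}=\frac3{\sqrt m}\,(M_0z_1^{\otimes2})_{bc}. \tag{10}
$$

Integrating by parts, and using that $G$ is traceless, we obtain
$$
\mathbb E[g(Y)\langle q,Y\rangle]=\mathbb E\langle G(Y),Y\rangle=\sqrt m\,\mathbb E\langle G(Y),z_1^{\otimes3}\rangle=3\,\mathbb E\langle z_1^{\otimes2},M_0z_1^{\otimes2}\rangle .
$$
Also,
$$
\mathbb E\langle z_1^{\otimes2},(\mathbb EM_0)z_1^{\otimes2}\rangle=2\,\mathrm{Tr}\,\mathbb EM_0=2\,\mathbb E\langle q,\nabla g(Y)\rangle .
$$
Together with (8), these identities give the first bound in (9).

By (F2) and symmetry among the $m$ rows, the degree-$\ell$ component of $\nabla_{z_1}G(Y)$ has squared norm at most $(\ell+1)/(mD_0)$. With (10), this gives the third bound for $M_0$ in place of $M$. The matrix $(\mathbb EM_0)I$ is rotation invariant and traceless, so it is zero. Thus $\|(\mathbb EM_0)z_1^{\otimes2}\|_2^2=2\|\mathbb EM_0\|^2\le C/d^2$, which completes the proof of (9).

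**Second step.** Let $M'$ be the conditional expectation of $M$ given the first $r_1$ rows. For a standard Gaussian $Z\in\mathbb R^{r_1\times p}$, whose rows we again call $z_i$, put
$$
\bar M(Z)=\mathbb E_\Pi\big[\Pi^{\otimes2}M'(Z\Pi)(\Pi^{\otimes2})^{\mathsf T}\big].
$$
This is an efficient function of $\sum_{i\le r_1}z_i^{\otimes3}$. To compute it, project the tensor by $\Pi$, add $m-r_1$ fresh neurons, evaluate $M$, and average. It is symmetric in the rows and equivariant under the orthogonal group of $\mathbb R^p$.

Lemma 1, Lemma 2 and (9) give
$$
\mathbb E\langle z_1^{\otimes2},\bar Mz_1^{\otimes2}\rangle\ge2d^{-\gamma},\qquad\|\bar M\|_2^2\le\frac{Cr_1}{md^2},\qquad\|\bar Mz_1^{\otimes2}\|_2^2\le\frac C{d^2}. \tag{11}
$$
For the last bound, apply Lemma 2 to $M'z_1^{\otimes2}$. Conditioning contracts each Hermite component, and $\sum_\ell(\ell+1)\theta^\ell\le C$. The terms with the factor $e^{-d}$ sum to at most $e^{-d}\mathrm{poly}(d)$.

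Since $\theta\le8d^{-\gamma/2}$, Lemma 2 also provides a constant $L$ such that the part of $\bar M$ of degree above $L$ has $L^2$ norm at most $d^{-100}$. Apply Lemma 4 to the remaining part, and put
$$
\eta=\frac{d^{-\gamma}}{2p^2}\ge\frac{d^{-2\gamma}}{4dp}.
$$
By (7) and (11), $\|\bar M\|_2/p\le Cd^{-200\gamma}/(dp)$. Hence, with probability at least $1-d^{-10}$, at most $Cr_1$ singular values of $\bar M$ exceed $\eta/2$.

Let $P=\phi_0(\bar M\bar M^{\mathsf T})$, where $\phi_0$ is $0$ below $\eta^2/4$, is $1$ above $\eta^2$, and is linear in between. By (F3), $P$ is efficient. We have $\|(I-P)\bar M\|_{\rm op}\le\eta$ and $\mathbb E\|z_1\|^4\le2p^2$. Therefore (11) implies
$$
d^{-\gamma}\le\mathbb E\langle Pz_1^{\otimes2},\bar Mz_1^{\otimes2}\rangle\le\frac Cd\,\|Pz_1^{\otimes2}\|_2 .
$$
Put $\Lambda=P^2$. Since $\mathbb E\big|\|z_1\|^4/p^2-1\big|=O(p^{-1/2})$, we have shown that
$$
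0\preceq\Lambda\preceq I,\qquad\|\Lambda\|_2^2\le\mathbb E\,\mathrm{Tr}\,\Lambda\le Cr_1,\qquad\mathbb E\langle\Lambda,u_1^{\otimes4}\rangle\ge cd^{-4\gamma}. \tag{12}
$$

**Third step.** Let $H_4$ be the space of traceless symmetric fourth-order tensors on $\mathbb R^p$. For a unit vector $u$, the projection of $u^{\otimes4}$ on $H_4$ is
$$
K(u)=u^{\otimes4}-\frac6{p+4}\mathrm{Sym}(u^{\otimes2}\otimes I)+\frac3{(p+2)(p+4)}\mathrm{Sym}(I\otimes I).
$$
In particular, $\|K(u)-u^{\otimes4}\|=O(p^{-1/2})$.

Put $\psi(z)=\mathbb E[\Lambda\mid z_1=z]-\mathbb E\Lambda$. By Lemma 1 and (12), $\|\psi\|_2\le C$. The projection of $\psi(z)$ on $H_4$ is fixed by every orthogonal map that fixes $z$. By uniqueness of zonal harmonics and equivariance, it equals $a(\|z\|)K(z/\|z\|)$ for a scalar function $a$.

Write $a_i=a(\|z_i\|)$. These variables are i.i.d. and independent of the $u_i$. Since $\langle\mathbb E\Lambda,\mathbb Eu_1^{\otimes4}\rangle\le Cr_1/p^2$, the bounds (7) and (12) yield
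$$
\mathbb Ea_1^2\le C,\qquad\mathbb Ea_1\ge cd^{-4\gamma}.
$$
By the Cauchy–Schwarz inequality, $\mathbb P(a_1\ge\kappa)\ge(\mathbb Ea_1-\kappa)^2/\mathbb Ea_1^2\ge\kappa^2$.

Let $Q$ be the projection on $H_4$ of $\mathbb E[\Lambda\mid z_1,\dots,z_{r_2}]$. It is an efficient function of $\sum_{i\le r_2}z_i^{\otimes3}$. The invariant tensor $\mathbb E\Lambda$ projects to zero, so Lemma 1 gives
$$
\Big\|Q-\sum_{i\le r_2}a_iK(u_i)\Big\|_2^2\le\frac{Cr_2^2}{r_1}\le C\kappa^{12}r_2 .
$$

The i.i.d. terms $a_i(K(u_i)-b_ib_i^{\mathsf T})$ have second moment $O(1/p)$, and their mean has norm $O(1/p)$. Their sum thus has second moment $O(r_2/p+r_2^2/p^2)$. By Lemma 5 and (7), $\zeta\le\kappa^6$ with probability $1-o(1)$. Using (6) and Markov's inequality, we conclude that, with probability $1-o(1)$,
$$
\Big\|Q-\sum_{i\le r_2}a_i\bar b_i\bar b_i^{\mathsf T}\Big\|^2\le\kappa^{11}r_2 .
$$

We now make the coefficients equal. By the pigeonhole principle, some interval $[t,t+\kappa^4)\subseteq[\kappa/2,\kappa]$ has probability at most $C\kappa^3$ under the law of $a_1$. We take $t$ as advice. Let $\phi$ be $0$ below this interval, $1$ above it, and linear on it. Put $\mathcal I=\{i\le r_2:a_i\ge t+\kappa^4\}$.

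With probability $1-o(1)$, we have $|\mathcal I|\ge\kappa^2r_2/2$, and only $o(|\mathcal I|)$ of the $a_i$ lie in the interval. By (F3),
$$
\Big\|\phi(Q)-\sum_i\phi(a_i)\bar b_i\bar b_i^{\mathsf T}\Big\|^2\le\kappa^3r_2 .
$$
Using (6) once more gives $\|\phi(Q)-\sum_{i\in\mathcal I}b_ib_i^{\mathsf T}\|^2=o(|\mathcal I|)$. Also, $|\mathcal I|\le r_2=o(p^2)$.

Lemma 6 now provides a polynomial-time algorithm $\mathcal A$ for dimension $p$ and rank $r_2$. With probability $1-o(1)$, it lists a vector $u$ with $\langle u,u_i\rangle^2\ge0.99$ for some $i$.

**Fourth step.** Say that $\mathcal A$ *finds* $i$ if three conditions hold: it lists such a vector for this $i$; $\|B^{\mathsf T}B-I\|_{\rm op}\le\kappa^6$; and all rows have squared norm in $[0.99p,1.01p]$. Let $f:\mathbb R^{r_2\times p}\to[0,1]$ be the probability that $\mathcal A$ finds the index $1$. By symmetry, $\pi:=\mathbb Ef\ge1/(2r_2)$.

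For every fixed $k$, Hölder's inequality gives $\|f_\ell\|_2^2=\mathbb Eff_\ell\le\pi^{1-1/k}\|f_\ell\|_k$. By (F1), it follows that $\|f_\ell\|_2\le C_{k,\ell}\pi^{1-1/k}$.

Now let $Z\in\mathbb R^{r_2\times N}$ be the weight matrix of the input. Put $\bar f(Z)=\mathbb E_\Pi f(Z\Pi)$, where $\Pi$ is $N\times p$. Apply Lemma 2, this time with $\theta\le Cd^{-\gamma/2}$. For a large constant $L$, the part of $\bar f$ of degree above $L$ has norm at most $d^{-100}$. For $1\le\ell\le L$, taking $k$ large gives $\|\bar f_\ell\|_2\le d^{-\gamma/5}\pi$. By (F1) and Markov's inequality,
$$
\mathbb P\big(\bar f(Z)<\pi/2\big)\le d^{-10}.
$$
The same holds for every index $i$. Run $\mathcal A$ on $r_2^2$ independent projections of the input. With probability $1-o(1)$, every $i$ is found in some run.

It remains to lift the answers to $\mathbb R^N$. For each run and each listed vector $u$, compute from the input tensor
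$$
v=(I-\Pi\Pi^{\mathsf T})\sum_jc_jz_j,\qquad c_j=\langle\Pi u,z_j\rangle^2 .
$$
Suppose that the run finds $i$ through $u$, and let $u_j,b_j,B$ refer to the rows of $Z\Pi$. Then $c_i\ge0.98p$. Since $\langle u,u_j\rangle^2=\langle b_j,uu^{\mathsf T}\rangle+1/p$, we also have
$$
\|c\|\le1.01p\,\big(\|B\|_{\rm op}+\sqrt{r_2}/p\big)\le1.02p .
$$

Condition on $\Pi$, on $Z\Pi$, and on the randomness of this run. The vectors $(I-\Pi\Pi^{\mathsf T})z_j$ are then independent standard Gaussians in dimension $N-p=(1-o(1))N$. Since $c_i/\|c\|\ge0.96$, we get $\langle v,z_i\rangle\ge0.9\|v\|\|z_i\|$ except with probability $e^{-cN}$.

A union bound over runs, listed vectors and indices shows that the list of all $v/\|v\|$ decomposes the input with probability $1-o(1)$. This holds for infinitely many $N$. ∎

## C Stein's Identity for Efficient Functions: Proof of Theorem 4

Split the neurons into $L$ blocks of sizes $m_j\ge r/(2L)$, where $L$ is a large constant. Then $Y=\sum_j\lambda_jY_j$, where $\lambda_j^2=m_j/r$ and the $Y_j$ are independent normalized tensors. By Theorem 3 and $\alpha$-hardness, every admissible function $h$ of one block satisfies
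$$
\|\mathcal S(h)\|\le2d^{-\gamma}(\|h\|_2+\|\nabla h\|_2)+d^{-A-2}. \tag{13}
$$
Since $(Y_j)_H$ has covariance $6I$, this implies
$$
\|\mathbb E\nabla h\|\le\|h\|_2+2d^{-\gamma}\|\nabla h\|_2+d^{-A-2}. \tag{14}
$$

Put $\rho_j=\|\mathbb E[\nabla g(Y)\mid Y_1,\dots,Y_j]\|_2$. Fix values of $Y_1,\dots,Y_{j-1}$ of norm at most $d^{10}$. The other values have superpolynomially small probability and contribute negligibly. Apply (14) to
$$
h(t)=\mathbb E[g(Y)\mid Y_1,\dots,Y_{j-1},\,Y_j=t].
$$
These functions are uniformly admissible, and $\nabla h$ is $\lambda_j$ times the conditional expectation of $\nabla g(Y)$. Taking the $L^2$ norm over $Y_1,\dots,Y_{j-1}$ gives
$$
\rho_{j-1}\le\sqrt{2L}\,\|g(Y)\|_2+2d^{-\gamma}\rho_j+d^{-A-1}.
$$

The quantity $\rho_L=\|\nabla g(Y)\|_2$ is bounded by a polynomial that does not depend on $L$. We can therefore choose $L$ so that $(2d^{-\gamma})^{L-1}\rho_L\le d^{-A-1}$. Iterating gives $\rho_1\le C(\|g(Y)\|_2+d^{-A-1})$.

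The order of the blocks is arbitrary. Hence, for every $j$, the function $h_j(t)=\mathbb E[g(Y)\mid Y_j=t]$ satisfies
$$
\|h_j\|_2+\|\nabla h_j\|_2\le C\big(\|g(Y)\|_2+d^{-A-1}\big).
$$
Since $\sum_j\lambda_j^2=1$, we have $\mathcal S(g)=\sum_j\lambda_j\mathcal S(h_j)$. Applying (13) to each $h_j$ proves the theorem. ∎

## D Search to Decision: Proof of Theorem 2

Regard $f$ as a function of the normalized tensor, and put $v=\sqrt{d^3/r}\,\Delta$. We may assume that $\|v\|\le1$. Define $\Phi_s(t)=\mathbb Ef(Y+t+s\xi)$. We must bound $|\Phi_0(v)-\Phi_0(0)|$.

*Exponentially small noise.* The algorithm has at most $2^{\mathrm{poly}(d)}$ possible nonzero queries $a$, each with norm between $2^{-\mathrm{poly}(d)}$ and $2^{\mathrm{poly}(d)}$. Each $\langle a,Y\rangle$ is a Gaussian cubic polynomial with variance at least $6\|a\|^2$. By Chebyshev's inequality, only $2^{\mathrm{poly}(d)}$ rounding thresholds matter, up to an exponentially small probability.

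Apply (F5) with a union bound over queries and thresholds. We obtain a polynomial $k_0(d)$ such that noise of level $s\le2^{-k_0}$ changes no answer, except with probability $2^{-d}$. For such $s$, and for $t\in\{0,v\}$, this gives $|\Phi_s(t)-\Phi_0(t)|\le2^{-d}$.

*Raising the noise.* Let $A'$ be a large constant. Apply Theorem 4 to the admissible functions $sf^s(\cdot+t)$ of (3). Uniformly over $2^{-k_0-1}\le s\le1$ and $\|t\|\le d^{10}$, we get
$$
\|\nabla\Phi_s(t)\|\le\tfrac12+d^{-A'}/s. \tag{15}
$$
Since $\Phi_{\sqrt2s}(t)=\mathbb E\,\Phi_s(t+s\xi)$, it follows for $t\in\{0,v\}$ that
$$
|\Phi_{\sqrt2s}(t)-\Phi_s(t)|\le\sqrt D\,(s+d^{-A'})+e^{-d}.
$$
Let $s_1=d^{-A-3}$, and sum this bound over the $O(k_0)$ levels $s=2^{-j/2}s_1$ needed to get below $2^{-k_0}$. For large $A'$ we obtain $|\Phi_{s_1}(t)-\Phi_0(t)|\le d^{-A}/2$.

Finally, (15) gives $|\Phi_{s_1}(v)-\Phi_{s_1}(0)|\le\|v\|$. The triangle inequality completes the proof. ∎

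## E Lower Bounds on Generalization Error: Proofs of Theorem 1 and Corollary 1

We first pass from predictors to tensors. Clip $\hat y$ at $\pm d^C$, for a large constant $C$. This increases the error only negligibly. Put
$$
\hat Y=\tfrac16\sqrt{d^3/r}\ \mathbb E_x\big[\hat y(x)\,(x^{\otimes3})_H\big].
$$
This tensor can be estimated by Monte Carlo without further queries. As $q$ ranges over an orthonormal basis of $H$, the functions $\langle q,x^{\otimes3}\rangle/\sqrt6$ are orthonormal. Bessel's inequality gives
$$
\mathbb E_x|y(x)-\hat y(x)|^2\ge\frac{6r}{d^3}\,\|Y_H-\hat Y\|^2. \tag{16}
$$

*Proof of Theorem 1.* By (16), it suffices to prove $\mathbb E\|Y_H-\hat Y\|^2\ge6(D-n)-o(D)$ for every polynomial-time algorithm that outputs $\hat Y\in H$ after $n$ queries. We may assume that this error is at most $6D$. After projecting onto a ball, we may also assume that $\|\hat Y\|\le d^3$.

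Let $s=d^{-10}$ and $Y'=Y+s\xi$. An algorithm that is given $t$ can run the learner and compute $\min(1,\,d^{-7}\|t_H-\hat Y\|^2)$. By Theorem 2, the mean-square error therefore changes by $o(1)$ when the tensor $Y$ is replaced by $Y'$. From now on the learner runs on $Y'$.

Let $P$ be the projector onto the elements of $H$ that are orthogonal to all queries. Then $k:=\mathbb E\,\mathrm{Tr}P\ge D_0-n$. Condition on $Y$, on the learner's randomness, and on the exact values of its queries. This determines $P$ and $\hat Y$. By induction on the number of queries, the component of $\xi$ orthogonal to the queries is still standard Gaussian. In particular, $P\xi\sim\mathsf N(0,P)$.

Let $F(t)$ denote either $Pt$ or $P\hat Y$, computed from a run on $t$ and averaged over the learner's randomness. By (3),
$$
\mathbb E\,\mathrm{div}\,F^s(Y)=\frac1s\,\mathbb E\langle F(Y'),\xi\rangle=\begin{cases}k&\text{if }F(t)=Pt,\\0&\text{if }F(t)=P\hat Y.\end{cases}
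$$
In both cases $\|F(Y')\|_2^2=O(D)$. Apply Theorem 4 to each coordinate of $F^s$ in an orthonormal basis of $H$, and sum using the Cauchy–Schwarz inequality. This gives
$$
\Big|\mathbb E\,\mathrm{div}\,F^s(Y)-\tfrac16\,\mathbb E\langle F(Y'),Y\rangle\Big|\le d^{-\gamma/2}\sqrt D\,\|F(Y')\|_2+o(1)=o(D).
$$

Replacing $Y$ by $Y'$ in the inner product costs $o(1)$. Thus $\mathbb E\|PY'\|^2=6k+o(D)$ and $\mathbb E\langle P\hat Y,Y'\rangle=o(D)$. Consequently,
$$
\mathbb E\|Y'_H-\hat Y\|^2\ge\mathbb E\|PY'\|^2-2\,\mathbb E\langle P\hat Y,Y'\rangle\ge6(D-n)-o(D).\qquad∎
$$

*Proof of Corollary 1.* For the first statement, success implies that $Y$ is estimated to within $d^{-9/4}$, since $r\ge d^{3/2}$. Take $s=d^{-2}$, so that $\mathbb E\|s\xi\|=o(1)$. By Theorem 2, the algorithm estimates $Y+s\xi$ to within $2d^{-9/4}$ with at least the same probability, up to $o(1)$.

On the other hand, some unit direction in $V$ is orthogonal to all queries. Given $Y$ and the exact answers, the component of $Y+s\xi$ in this direction is Gaussian with standard deviation $d^{-2}$. The probability of such an estimate is therefore $O(d^{-1/4})$.

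For the second statement, success and (16) imply $\|Y_H-\hat Y\|\le d^{-1/4}$. Take $s=d^{-13/8}$, so that again $\mathbb E\|s\xi\|=o(1)$. By Theorem 2, a run on $Y+s\xi$ gives $\|(Y+s\xi)_H-\hat Y\|\le2d^{-1/4}$ with at least the same probability, up to $o(1)$.

The tensor $\hat Y$ is determined by the description of $\hat y$, so it lies in a fixed set of at most $2^{D+1}$ points. Given $Y$, any ball of radius $2d^{-1/4}$ in $H$ contains $(Y+s\xi)_H$ with probability at most
$$
\Big(\frac{Cd^{-1/4}}{s\sqrt{D_0}}\Big)^{D_0}\le(C'd^{-1/8})^{D_0}.
$$
A union bound over these points completes the proof. ∎
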